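\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\Cov}{\operatorname{Cov}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Deconfounding Scores: A Difference-of-Squares Proof of the Hyperbola Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treated and control units overlap poorly, it can help to adjust for a summary of their features, provided that the summary leaves the causal estimand unchanged. For Gaussian features, D'Amour and Franks (2021) found a family of such summaries and proved that it is parameterized by a hyperbola. Their proof diagonalizes a rank-two matrix. In this note, we derive the theorem and its converse from the identity $4ab=(a+b)^2-(a-b)^2$, without matrices or eigenvalues. Separately, we show that a single regression residual explains both why these summaries are unbiased and why the prognostic score has the best overlap among them.
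\end{abstract}

\section{Introduction}

Covariate adjustment in an observational study need not use every feature. The propensity score \citep{rr} suffices, and so does the prognostic score \citep{hansen}. \citet{df} call any reduction that preserves the estimand a \emph{deconfounding score}. They study linear scores $\gamma'X$ in a Gaussian model where the control outcome depends on $\alpha'X$ and the treatment on $\beta'X$. Their main theorem describes the unit vectors $\gamma$ with $(\alpha'\gamma)(\beta'\gamma)=\alpha'\beta$: projected onto the plane of $\alpha$ and $\beta$, these vectors fall on a hyperbola.

In this note, we give a more elementary proof. The idea is to leave the left side of the constraint as a product of two numbers. Any such product is a difference of two squares, and here that difference is already the equation of the hyperbola.

The note has two contributions:
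\begin{itemize}
\item We prove the hyperbola theorem, together with its converse, in one line of algebra (Theorem~\ref{thm}). This proof uses no other result in this note or in the papers cited.
\item We give direct proofs that the resulting scores are unbiased (Proposition~\ref{prop:residual}) and that the prognostic score is overlap-optimal among them (Proposition~\ref{prop:overlap}). Neither needs a bias formula or smooth link functions.
\end{itemize}

\section{Preliminaries}

\subsection{Problem Setup and Notation}

A unit has features $X\in\mathbb R^p$, a treatment $T\in\{0,1\}$, and integrable potential outcomes $Y(0),Y(1)$, of which $Y=Y(T)$ is observed. Write $e(X):=E[T\mid X]$ and $m_0(X):=E[Y(0)\mid X]$. We assume
\[
(Y(0),Y(1))\perp T\mid X,\qquad e(X)<1\ \text{a.s.},\qquad \pi:=P(T=1)>0.
\]
The target is the effect on the treated, $\tau^{ATT}:=E[Y(1)-Y(0)\mid T=1]$.

\begin{definition}
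We call $D=d(X)$ a deconfounding score for $\tau^{ATT}$ when
\[
\tau^{ATT}=E[Y\mid T=1]-E\big[\,E[Y\mid D,T=0]\;\big|\;T=1\big].
\]
\end{definition}

\subsection{Gaussian Covariates and Linear Scores}

The model of \citet{df} is
\[
X\sim N(0,I),\qquad m_0(X)=f_Y(\alpha'X),\qquad e(X)=f_T(\beta'X),
\]
where $\alpha,\beta$ are unit vectors and $f_Y,f_T$ are measurable. Put $\rho:=\alpha'\beta$. The scores of interest are $\gamma'X$, where $\gamma$ is a unit vector satisfying
\begin{equation}\label{eq:constraint}
(\alpha'\gamma)(\beta'\gamma)=\rho.
\end{equation}
For a positive definite covariance $\Sigma$, all arguments below apply once inner products and lengths of coefficient vectors are computed with $(u,v)\mapsto u'\Sigma v$.

\section{Related Work}

The hyperbola theorem, including its choice of coordinates, is Theorem~1 of \citet{df}. Their proof rewrites \eqref{eq:constraint} as a quadratic form with matrix $(\alpha\beta'+\beta\alpha')/2$. It then records the rank, signature, eigenvectors and eigenvalues of this matrix, and expands the form in the eigenbasis. We reach the same diagonal form without these steps. What replaces them is classical: the diagonals of a rhombus are perpendicular, and $4ab=(a+b)^2-(a-b)^2$, which is the polarization identity (Euclid, \emph{Elements} II.8).

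The closest later work is \citet{clivio}. They state that every point of the hyperbolic family gives a deconfounding score, and they clear denominators so that $\rho=0$ is allowed. We adopt their form of the equation. They also confirm the conjecture of \citet{df} that the prognostic score is overlap-optimal. Their result measures overlap by a $\chi^2$ divergence, and covers treatment links that satisfy differentiability and growth conditions, as well as some particular nonsmooth links. We were not able to consult the proofs in their appendix, so our comparison of proofs is with that of \citet{df}, the simplest earlier one we know.

Comparing adjustment sets through conditional independence is also an established technique \citep{henckel,rs}. Proposition~\ref{prop:overlap} applies that idea, in the form of the usual data-processing argument, to the present family.

\section{Deconfounding Scores with Gaussian Covariates}

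In this section, we explain the causal role of \eqref{eq:constraint}, solve it, and compare its solutions.

\subsection{Interpreting the Constraint}

The constraint says that the residual from regressing $\alpha'X$ on $\gamma'X$ is uncorrelated with $\beta'X$. With Gaussian features, this residual then carries no information about treatment.

\begin{proposition}[Independent Residual]\label{prop:residual}
Let $\gamma$ be a unit vector satisfying \eqref{eq:constraint}. Put $D:=\gamma'X$ and $R:=\alpha'X-(\alpha'\gamma)D$. Then $R$ is independent of $(D,T)$, and $D$ is a deconfounding score for $\tau^{ATT}$.
\end{proposition}

Appendix~\ref{app} has the proof. The proposition motivates the constraint but plays no part in solving it.

\subsection{Solving the Constraint}

For $|\rho|<1$, define
\[
u_1:=\frac{\alpha+\beta}{\sqrt{2+2\rho}},\qquad u_2:=\frac{\alpha-\beta}{\sqrt{2-2\rho}}.
\]

\begin{theorem}\label{thm}
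Let $\alpha,\beta\in\mathbb R^p$ be unit vectors with $|\rho|<1$. The unit vectors satisfying \eqref{eq:constraint} are exactly the vectors
\begin{equation}\label{eq:form}
\gamma=w_1u_1+w_2u_2+\sqrt{1-w_1^2-w_2^2}\;n,\qquad w_1^2+w_2^2\le 1,
\end{equation}
for which
\begin{equation}\label{eq:hyperbola}
(1+\rho)w_1^2-(1-\rho)w_2^2=2\rho.
\end{equation}
Here $n$ is a unit vector orthogonal to $\alpha$ and $\beta$, and the last term of \eqref{eq:form} is omitted when its coefficient is zero.
\end{theorem}

\begin{proof}
Since $(\alpha+\beta)'(\alpha-\beta)=0$ and $\|\alpha\pm\beta\|^2=2\pm2\rho$, the vectors $u_1,u_2$ are an orthonormal basis of $\operatorname{span}\{\alpha,\beta\}$. By Pythagoras, the unit vectors are therefore exactly the vectors \eqref{eq:form}, with $w_i=u_i'\gamma$. For each of them,
\[
4(\alpha'\gamma)(\beta'\gamma)=\big((\alpha+\beta)'\gamma\big)^2-\big((\alpha-\beta)'\gamma\big)^2=(2+2\rho)w_1^2-(2-2\rho)w_2^2.
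\]
Equation \eqref{eq:constraint} says that the left side is $4\rho$, and \eqref{eq:hyperbola} says that the right side is $4\rho$.
\end{proof}

For $\rho\neq0$, dividing \eqref{eq:hyperbola} by $2\rho$ gives
\[
\Big(\frac{\alpha'\beta+1}{2\alpha'\beta}\Big)w_1^2+\Big(\frac{\alpha'\beta-1}{2\alpha'\beta}\Big)w_2^2=1,
\]
which is the equation of \citet{df}. Theorem~\ref{thm} thus contains their theorem in every case where its formulas are defined. At $\rho=0$, the hyperbola degenerates to the lines $w_1=\pm w_2$. At $|\rho|=1$, the constraint reads $(\alpha'\gamma)^2=1$, so $\gamma=\pm\alpha$.

The endpoints of the family can also be read off. Take $0\le\rho<1$. Under \eqref{eq:hyperbola},
\[
1-w_1^2-w_2^2=\frac{1-\rho-2w_2^2}{1+\rho},
\]
so the inequality in \eqref{eq:form} is equivalent to $|w_2|\le\sqrt{(1-\rho)/2}$. At the two ends of the branch $w_1\ge0$ we have $w_1=\sqrt{(1+\rho)/2}$, and hence $\gamma=\frac12(\alpha+\beta)\pm\frac12(\alpha-\beta)$. The largest $w_2$ gives the prognostic direction $\alpha$, and the smallest gives the propensity direction $\beta$. This agrees with \citet{clivio}; the two ends are interchanged in the discussion in \citet{df}.

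\subsection{Comparing Overlap}

For a unit vector $v$, let $e_v:=E[T\mid v'X]$ be the reduced propensity score, so that $e_\beta=e(X)$.

\begin{proposition}[Overlap Ordering]\label{prop:overlap}
For every unit vector $\gamma$ satisfying \eqref{eq:constraint} and every continuous convex $\varphi:[0,1)\to[0,\infty)$,
\[
E[\varphi(e_\alpha)]\le E[\varphi(e_\gamma)]\le E[\varphi(e_\beta)],
\]
where the value $+\infty$ is allowed.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:residual}, $e_\gamma=E[T\mid D,R]$. Since $\alpha'X$ is a function of $(D,R)$, it follows that $e_\alpha=E[e_\gamma\mid\alpha'X]$. Since $D$ is a function of $X$, we also have $e_\gamma=E[e_\beta\mid D]$. Apply the conditional Jensen inequality to both identities.
\end{proof}

By Bayes' rule, the ratio of the treated to the control density of $\gamma'X$ is $(1-\pi)e_\gamma/\{\pi(1-e_\gamma)\}$. Its second moment among controls is the overlap divergence of \citet{clivio}. This equals $E[\varphi(e_\gamma)]$ for the convex function $\varphi(t)=(1-\pi)t^2/\{\pi^2(1-t)\}$, so the prognostic score minimizes that divergence for any measurable link. Those authors also prove monotonicity along the hyperbola and give conditions for uniqueness of the minimizers, which we do not treat here.

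\section{Discussion}

In this note, we obtained the hyperbola theorem by writing a product as a difference of squares. The proof uses only an inner product. Gaussianity enters only in the causal interpretation, where it makes an uncorrelated residual independent.

The same identity applies to scores of higher dimension. If $Q$ is an orthogonal projection, then $\Cov(\alpha'X,\beta'X\mid QX)=\rho-(Q\alpha)'(Q\beta)$, and
\[
4(Q\alpha)'(Q\beta)=\|Q(\alpha+\beta)\|^2-\|Q(\alpha-\beta)\|^2.
\]
The conditional covariance therefore vanishes exactly when \eqref{eq:hyperbola} holds with $w_i=\|Qu_i\|$.

Finally, Theorem~\ref{thm}, like the original, describes the solutions of \eqref{eq:constraint}. Particular links can admit further deconfounding scores. For example, if $f_Y$ is constant, every reduction of $X$ is one.

\appendix
\section{Proof of Proposition \ref{prop:residual}: Independent Residual}\label{app}

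We have $\Cov(R,D)=0$ because $\|\gamma\|=1$, and $\Cov(R,\beta'X)=\rho-(\alpha'\gamma)(\beta'\gamma)=0$ by \eqref{eq:constraint}. These variables are jointly Gaussian, so $R$ is independent of $(D,\beta'X)$. For Borel sets $A$ and $B$, it follows that
\[
P(R\in A,\,D\in B,\,T=1)=E\big[1_A(R)\,1_B(D)\,f_T(\beta'X)\big]=P(R\in A)\,P(D\in B,\,T=1).
\]
The same holds for $T=0$, with $1-f_T$ in place of $f_T$. Hence $R$ is independent of $(D,T)$.

Unconfoundedness gives $E[Y(0)\mid X,T]=f_Y(\alpha'X)=f_Y\big((\alpha'\gamma)D+R\big)$. By the independence just shown,
\[
E[Y(0)\mid D,T]=g(D),\qquad\text{where } g(s):=E\big[f_Y\big((\alpha'\gamma)s+R\big)\big].
\]
In particular, $E[Y\mid D,T=0]=g(D)$ almost surely among controls. This also holds almost surely among the treated, because $e(X)<1$ makes the treated law of $D$ absolutely continuous with respect to the control law. Therefore
\[
E\big[\,E[Y\mid D,T=0]\;\big|\;T=1\big]=E[g(D)\mid T=1]=E[Y(0)\mid T=1].
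\]
Subtracting this from $E[Y\mid T=1]=E[Y(1)\mid T=1]$ gives $\tau^{ATT}$. \qed

\end{document}
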